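\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Short Proofs for Same-Direction and Pincer-Based Sweeps in the Bounding-Circle Model of Search for Smart Evaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Evaders of bounded speed start in a disk, and an even number of faster agents look for them with line sensors. Francos and Bruckstein study this search in a model that represents the evader region by a bounding circle. For the same-direction circular sweep they give a speed condition under which a final linear scan completes the search, and a formula for the total search time. We prove both theorems in a few lines each, in the same model and under the same hypotheses. The time is read off from the radius of the circle, so no series has to be summed. In this model we also prove that pincer movements have lower critical speeds and shorter search times. For spiral sweeps the comparison uses a specified end-game and an initial radius of at least twice the sensor length. The model is a real assumption: with eight or more agents, an actual evader can survive the same-direction circular protocol. The circular pincer protocol, run at the same speed, detects every actual evader in less time than the formula gives.
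\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper seeks the shortest route to the results of Francos and Bruckstein \cite{FB} on sweeping a disk for smart evaders. The evaders start within distance $R_0$ of the origin and have speed at most $V_T$. They are sought by $n$ sweepers of speed $V_s>V_T$, each with a line sensor of length $2r$. The main result of \cite{FB} consists of two theorems on sweepers that all circle in one direction. The first says when their search succeeds, and the second says how long it takes. Both are derived by tracking a circle that represents the evader region, and we work in that model too. Our observation is that this circle is also a clock. Its radius grows at a known rate and each sweep removes a known amount, so the radius tells how much time has passed.

\subsection{Overview of Related Research}
The theory of search for moving targets goes back to the wartime work collected in \cite{Koopman}. Cooperative sweeps against smart targets are studied in \cite{VR,AYWB}. In \cite{MH}, McGee and Hedrick give guaranteed search patterns for disk-shaped sensors.

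The closest work is by Francos and Bruckstein. In \cite{FB1} they treat one line sensor, and introduce the recurrence for the radii and the modified final stage. In \cite{FB2} they treat circular and spiral pincer sweeps, which \cite{FB3} extends to fan-shaped sensors. In \cite{FB} they treat same-direction teams and compare them with pincers, using plots for the search times. These papers obtain circular search times by summing sweeps and inward advances separately.

The protocols below, the two-leg linear scan and the fixed-point solution of the recurrence all come from those papers. The way the distance to a fleeing target multiplies at each reversal is familiar from search on a line \cite{AG,CKKM}.

\subsection{Contributions}
\begin{itemize}
\item We prove Theorems 1 and 2 of \cite{FB} in the model of that paper, with no added hypothesis. The identity (\ref{balance}) and one substitution replace the twenty displayed equations of its Appendix A. Two ratios and one squaring replace its Appendix B.
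\item In the same model we prove, without numerical evaluation, that pincers have lower critical speeds and shorter search times. For spirals we assume $R_0\ge4r$ and use the end-games stated in Section IV.
\item We show in the Appendix that the model cannot be dropped from the two theorems. Read as claims about actual trajectories, with the scan timed as in \cite{FB}, they fail for $n\ge8$. We also prove a guarantee for circular pincers that needs no such model.
\end{itemize}

\section{Same-direction and Pincer-based Sweeps}
Let $n\ge2$ be even and $R_0>r$, and put
\[
\theta=\frac{2\pi}{n},\qquad \alpha=\frac{R_0}{r},\qquad v=\frac{V_s}{V_T}>1 .
\]
In the calculations every duration is multiplied by $V_T$, so evaders have speed at most $1$ and sweepers have speed $v$. Sensors are closed segments, and their speed is measured at their midpoints. They point toward the origin until the final scan.

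Same-direction sweepers are equally spaced and turn together. Pincer sweepers start back to back in $n/2$ equally spaced pairs. Each turns through the angle $\theta$, meets a neighbor, and reverses for the next sweep.

A protocol has a width $w$ and a sweep duration $s(R)$. The \emph{bounding-circle model} represents the evader region by a disk about the origin, subject to two rules.
\begin{itemize}
\item[(M1)] The radius grows at unit rate. A sweep begun at radius $R$ lasts $s(R)$ and removes $w$ from the radius.
\item[(M2)] An end-game sweep, begun with the inner sensor tips at the origin, leaves only the disk that has spread from the origin since that sweep began. A circular pincer sweep of this kind leaves nothing, provided the region stays within radius $2r$.
\end{itemize}
These are the conventions of \cite{FB,FB2}. Rule (M1) gives the recurrence in Appendix A of \cite{FB}, and (M2) gives equation (5) there.

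After sweep number $i=0,1,\dots$ the sweepers advance to meet the boundary. The gap $w-s(R_i)$ closes at relative speed $v+1$. The duration $a_i$ of the advance and the next radius are therefore
\begin{equation}\label{step}
a_i=\frac{w-s(R_i)}{v+1},\qquad R_{i+1}=R_i-va_i .
\end{equation}
Let $\tau_N$ be the time taken by $N$ sweeps and their advances. By (M1), the radius has gained $\tau_N$ and lost $Nw$. Hence
\begin{equation}\label{balance}
\tau_N=Nw-R_0+R_N .
\end{equation}

\section{Same-direction Circular Sweep}
\subsection{Radii and Number of Sweeps}
In a circular sweep the sensor midpoints follow the bounding circle, so $s(R)=\theta R/v$. Pincers have $w=r$. The same-direction protocol reserves $r/v$ for the spread during an extra arc of length $r$, and has $w=r-r/v$. The confinement condition $s(R_0)\le w$ gives the critical speeds $v=\theta\alpha$ and $v=\theta\alpha+1$, respectively.

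Consider the same-direction protocol at speed
\begin{equation}\label{speed}
V_s=\frac{2\pi R_0V_T}{rn}+V_T+\Delta V,\qquad \Delta V>0 .
\end{equation}
Put $R_*=r(v-1)/\theta$ and $q=1+\theta/(v+1)$. Then (\ref{step}) reads $R_{i+1}-R_*=q(R_i-R_*)$, so
\begin{equation}\label{radii}
R_i=R_*+q^i(R_0-R_*).
\end{equation}
Since $R_*>R_0$ and $q>1$, there is a first index $N\ge1$ with $R_N\le r$. It is denoted $N_n$ in \cite{FB}.

\subsection{Circular End-game}
The advance $a_{N-1}$ is replaced by one that brings the inner tips to the origin. As in \cite{FB,FB2}, it is charged the time $R_N/v$. A last sweep, of duration $\theta r/v$, follows.

Two opposite sensors now form a bar $\{0\}\times[-2r,2r]$. In the \emph{linear scan}, the bar moves right until it is level with the rightmost point of the expanding disk. It then moves left until it is level with the leftmost point.

\begin{thm}\label{clean}
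In the bounding-circle model, let the speed be given by (\ref{speed}). If
\begin{equation}\label{hyp}
\Delta V\ge\frac{-4\pi V_T\alpha+\pi V_T+V_T\sqrt{\pi^2+8\pi n}}{2n},
\end{equation}
then the linear scan that follows the $N+1$ sweeps detects all remaining evaders.
\end{thm}

\begin{proof}
Start the clock when the last sweep begins. By (M2), the remaining disk has radius $t$ at time $t$. The bar leaves the origin at $t_0=\theta r/v$, turns at a time $t_1$, and stops at a time $t_2$. Thus $v(t_1-t_0)=t_1$ and $v(t_2-t_1)=t_1+t_2$, that is,
\begin{equation}\label{ratios}
\frac{t_1}{t_0}=\frac{v}{v-1},\qquad \frac{t_2}{t_1}=\frac{v+1}{v-1}.
\end{equation}
Hence $t_2=\theta r(v+1)/(v-1)^2$.

By (\ref{speed}), condition (\ref{hyp}) says $v-1-\theta/4\ge\sqrt{\theta^2/16+\theta}$. Squaring gives $2(v-1)^2\ge\theta(v+1)$, which is $t_2\le2r$.

No evader is to the right of the bar at $t_1$, and none is to its left at $t_2$. So each evader shares the bar's abscissa at some time in $[t_1,t_2]$. Its ordinate then has absolute value at most $t_2\le2r$, and it is detected.
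\end{proof}

\begin{thm}\label{time}
In the bounding-circle model, at the speed (\ref{speed}), the same-direction circular protocol with its linear scan lasts
\begin{align}
T={}&-\frac{R_0}{V_T}
+\frac{r(V_s-V_T)\bigl(n(V_s+V_T)+2\pi V_TN\bigr)}{2\pi V_T^2V_s}\notag\\
&+\Bigl(1+\frac{2\pi V_T}{n(V_s+V_T)}\Bigr)^{N-1}
\frac{2\pi R_0V_T-rn(V_s-V_T)}{V_s}\notag\\
&\quad\times\Bigl(\frac{1}{n(V_s+V_T)}+\frac{V_s}{2\pi V_T^2}
+\frac{1}{2\pi V_T}+\frac{1}{nV_T}\Bigr)\notag\\
&+\frac{2\pi r}{nV_s}
+\frac{6\pi rV_TV_s-2\pi rV_T^2}{nV_s(V_s-V_T)^2}.\label{total}
\end{align}
\end{thm}

\begin{proof}
In (\ref{balance}), replace the advance $a_{N-1}=(R_{N-1}-R_N)/v$ by $R_N/v$, and add $t_2$ for the last sweep and the scan:
\[
V_TT=Nw-R_0+\frac{(v+2)R_N-R_{N-1}}{v}+t_2 .
\]
Insert (\ref{radii}) and use $(v+2)q-1=\frac{\theta}{v+1}+v+1+\theta$:
\begin{align*}
V_TT={}&-R_0+\Bigl(\frac{v+1}{v}R_*+Nw\Bigr)\\
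&+q^{N-1}\frac{R_0-R_*}{v}\Bigl(\frac{\theta}{v+1}+v+1+\theta\Bigr)+t_2 .
\end{align*}
Since $t_2=\frac{\theta r}{v}+\frac{\theta r(3v-1)}{v(v-1)^2}$, this is (\ref{total}) multiplied by $V_T$, term by term.
\end{proof}

This completes the proof of the two theorems of \cite{FB}. The next two sections concern the comparison with pincers.

\section{Spiral Sweeps}
\subsection{Spiral Sweep Durations}
For spirals we assume $R_0\ge4r$, the range for which \cite{FB} writes its critical-speed equation. Both spiral protocols have $w=2r$. With $k=\sqrt{v^2-1}$, their sweeps last
\[
s(R)=(R-r)\bigl(e^{(\theta+\beta(R))/k}-1\bigr).
\]
Pincers have $\beta=0$. Same-direction sweepers turn through the extra angle
\[
\beta(R)=\arcsin\Bigl(\frac{v}{v+1}\min\Bigl\{1,\frac{2r}{R-2r}\Bigr\}\Bigr).
\]
In both cases the confinement condition is
\begin{equation}\label{conf}
s(R_0)\le\frac{2rv}{v+1},
\end{equation}
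and the critical speed is the least $v>1$ that satisfies it. This least speed exists because (\ref{conf}) fails near $v=1$ and holds for large $v$.

Sweeping stops at the first $N$ with $R_N\le2r$. A further time $R_N/v$ is charged for bringing the inner tips to the origin. The advances then total $R_0/v$, so the end-game begins at time
\begin{equation}\label{spiraltime}
\frac{R_0}{v}+\sum_{i<N}s(R_i).
\end{equation}

\subsection{Spiral End-games}
Both end-games open with a spiral sweep of duration $\ell=r(e^{\theta/k}-1)$. By (M2), the radius afterwards equals the time since that sweep began.

The same-direction team of \cite{FB} then repositions for a time $(2r-\ell)/v$ and performs the linear scan. By (\ref{ratios}) with $t_0=\ell+(2r-\ell)/v$, its end-game lasts
\begin{equation}\label{endsame}
E=\frac{v+1}{v-1}\,\ell+\frac{2r(v+1)}{(v-1)^2}.
\end{equation}

For pincers we use the following end-game, patterned on \cite{FB2}. After the spiral sweep the inner tips return to the origin, in time $\ell/v$, and the team makes one circular pincer sweep. The whole end-game lasts
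\begin{equation}\label{endpincer}
E'=\frac{v+1}{v}\,\ell+\frac{\theta r}{v}.
\end{equation}
It succeeds whenever the pincer satisfies (\ref{conf}). Indeed, that condition gives $\ell(v+1)/v\le2r/(\alpha-1)\le2r/3$. Also $\theta r/v<\theta r/k<\ell$. So the radius never exceeds $E'<2r$, and (M2) applies.

\section{Comparative Analysis of Pincer-based and Same-direction Sweeps}
\begin{thm}\label{compare}
In the bounding-circle model, let $R_0>r$ for circular sweeps. For spiral sweeps let $R_0\ge4r$, and use the end-games of Section IV.
\begin{enumerate}
\item For each pattern, the pincer protocol has a strictly lower critical speed than the same-direction protocol.
\item For each pattern, at any common speed at which the same-direction protocol satisfies its confinement condition and terminates, the pincer protocol terminates strictly sooner.
\item For fixed $n$ and $R_0/r\to\infty$, the spiral pincer's critical speed is asymptotic to the lower bound $V_{LB}=\pi R_0V_T/(nr)$ of \cite{FB2}.
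\end{enumerate}
\end{thm}

\begin{proof}
Primes mark the quantities of the pincer protocol.

1) The circular critical speeds are $\theta\alpha<\theta\alpha+1$. For spirals, $s'(R_0)<s(R_0)$. So at the same-direction critical speed the pincer satisfies (\ref{conf}) strictly, and by continuity it does so at a slightly lower speed.

2) For each pattern, $w'\ge w$ and $s'\le s$, and $s'$ is increasing. Induction in (\ref{step}) gives $R_i'\le R_i$ while both protocols run. Hence $N'\le N$.

For circles, adding the sweeps and advances shows that the last same-direction sweep ends at time
\[
\frac1v\Bigl(R_0+\theta r+\theta\sum_{i<N}R_i-\frac{vw-\theta R_{N-1}}{v+1}\Bigr).
\]
The same expression with primes is the pincer's total time $V_TT'$. Put $D=\sum_{i<N}R_i-\sum_{i<N'}R_i'\ge0$. Since $v(w'-w)=r$,
\[
V_s(T-T')>\theta D+\frac{r-\theta(R'_{N'-1}-R_{N-1})}{v+1}.
\]
If $N'=N$, then $R'_{N'-1}\le R_{N-1}$. If $N'<N$, then $D\ge R_{N-1}>r$. Moreover $R'_{N'-1}<2r$, because each advance covers a distance less than $r$, so $R'_{N'-1}-R_{N-1}<r<D$. In both cases the right side is positive.

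For spirals, compare (\ref{spiraltime}) term by term. The pincer loses on no term, and on the first sweep it gains
\[
s(R_0)-s'(R_0)\ge\frac{(R_0-r)\sin\beta(R_0)}{v}\ge\frac{2r}{v+1}.
\]
By (\ref{endsame}) and (\ref{endpincer}), $E-E'>2r/(v-1)-\theta r/v$. The total gain therefore exceeds
\[
\frac{2r}{v+1}+\frac{2r}{v-1}-\frac{\theta r}{v}>\frac{(4-\theta)r}{v}>0,
\]
since $\theta\le\pi$.

3) At the pincer's critical speed, (\ref{conf}) is an equality:
\[
\sqrt{v^2-1}=\theta\Big/\ln\Bigl(1+\frac{2v}{(v+1)(\alpha-1)}\Bigr).
\]
Hence $v\ge\theta(\alpha-1)/2\to\infty$. The logarithm is then asymptotic to $2/\alpha$, so $v\sim\theta\alpha/2=V_{LB}/V_T$.
\end{proof}

\section{Conclusions}
In the bounding-circle model, elapsed time can be read from the radius. This gives the total time of the same-direction circular sweep by one substitution, and reduces the success of its end-game to the inequality $t_2\le2r$. The advantage of pincers follows from the monotonicity of a single recurrence, under the restrictions on spirals stated above. For actual trajectories we prove a guarantee only for the circular pincer.

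\appendix[The Model and Actual Trajectories]
Here an evader is any path of speed at most $1$ that starts within distance $R_0$ of the origin. Neither (M1) nor (M2) is assumed, and the sweepers follow the schedules defined above.

\begin{prop}
For even $n\ge8$ and any $\Delta V>0$, some evader survives the same-direction circular protocol, including the scan with the times (\ref{ratios}). This holds whether the other $n-2$ sweepers stand still during the scan or translate with the bar.
\end{prop}

\begin{proof}
Until the scan, the sensors lie on $n$ rays from the origin that turn together at angular speed at most $v/r$. An evader at distance $r/v$ from the origin can turn with them, at any fixed angular offset, and remain undetected.

Since $\theta<1$, we have $r/v>t_0$. Choose the offset so that at time $t_0$ the evader is at $(-x_0,\varepsilon)$, with $\varepsilon>0$ small and $x_0>t_0$. From then on it runs left at unit speed.

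The bar's abscissa at time $t$ is at least $-t$. So the evader stays at least $x_0-t_0$ to the left of every inner tip, and exactly $\varepsilon$ above it. Seen from any inner tip, its direction makes a positive angle of at most $\arctan(\varepsilon/(x_0-t_0))$ with the negative $x$-axis. For small $\varepsilon$, no sensor points in such a direction.
\end{proof}

The next argument is the geometric idea behind the pincers of \cite{FB2}.

\begin{prop}
For even $n$, $R_0>r$ and $v>\max\{1,\theta\alpha\}$, the circular pincer protocol detects every evader within the time $T'$. At the speed (\ref{speed}), this is less than the time (\ref{total}).
\end{prop}

\begin{proof}
We omit primes on the pincer's radii and on their number $N$. Since $s(R_0)<r$, the radii decrease by at least $R_0-R_1>0$ at each step, so $N$ is finite.

During sweep $i$ the sectors between approaching sensors close completely. By continuity of its polar angle, an evader that stays in the annulus $R_i-r\le|z|\le R_i+r$ is detected. An evader that starts the sweep within radius $R_i$ cannot pass $R_i+r$, because $s(R_i)<r$. So a survivor visits the disk of radius $R_i-r$, and it ends the sweep within radius $R_i-r+s(R_i)$. After a further time $a_i$ it is within radius $R_{i+1}$.

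The final advance covers the distance $R_{N-1}-r$. This is at most $va_{N-1}$ because $R_N\le r$, and it is less than $R_N$ because $va_{N-1}<r$. So the last sweep can begin no later than scheduled, with all survivors within radius $r$. It lasts $\theta r/v<r$, so they stay within radius $2r$. The origin lies on the sensors and the sectors close, so all survivors are detected. The last assertion is part 2 of Theorem \ref{compare}.
\end{proof}

\end{document}
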